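\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vk}{\boldsymbol{k}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vn}{\boldsymbol{n}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vzero}{\boldsymbol{0}}
\newcommand{\dball}{\mathbb{D}}
\newcommand{\iball}{\mathbb{I}}
\newcommand{\idball}{\mathbb{ID}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A Direct Proof of the Equivalence of Insertion/Deletion Correcting Codes for $d$-dimensional Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
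\maketitle

\begin{abstract}
We revisit codes for $d$-dimensional arrays in which an error inserts or deletes a whole axis-parallel hyperplane. Stylianou, Welter, Bitar, Wachter-Zeh and Yaakobi showed that correcting $t_i$ deletions along each axis $i$, with $t_i$ at most the side length, is equivalent to correcting $t_i$ insertions along each axis, and to correcting any mixture of $t_i$ insertions and deletions. Their proof builds on the two-dimensional case and goes through three inductions. In this work, we derive these equivalences from two one-paragraph lemmas, with no induction and no appeal to a lower-dimensional case. The idea is to label hyperplanes by real numbers, so that two arrays with a common subarray can simply be laid over each other. The same lemmas give the equivalence with mixed errors when only the total number of errors is prescribed, provided that it does not exceed the shortest side length.
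\end{abstract}

\section{Introduction}

Insertions and deletions are among the typical errors of DNA-based storage \cite{heckel} and racetrack memories \cite{chee}. A basic fact about them, due to Levenshtein \cite{levenshtein}, is that a code for vectors corrects $t$ deletions exactly when it corrects every mixture of $t$ insertions and deletions. Cullina and Kiyavash \cite[Lemmas~1--3]{cullina} derive this fact from the observation that two words of lengths $m$ and $n$ share a subsequence of length $\ell\le\min(m,n)$ exactly when they share a supersequence of length $m+n-\ell$.

For two-dimensional arrays, the corresponding errors affect entire rows and columns. Bitar et al.\ \cite{bitar} proved that insertions and deletions are equivalent when equally many rows and columns are affected, and Welter et al.\ \cite{welter} removed this restriction. Stylianou et al.\ \cite{stylianou} extended the equivalence to hyperplanes in $d$ dimensions and to mixed errors. They lift a single-error lemma of \cite{bitar} by projections and an induction on $d$, and apply it across a $d\times d$ grid of arrays to handle one error per axis. A second induction handles $t$ errors per axis, and a third handles unequal numbers of errors. Later, Sun and Ge \cite[Lemma~4]{sunge} gave a shorter argument for the related model of row and column bursts in two dimensions. It applies the one-dimensional burst equivalence to one axis at a time and exchanges the order of row and column errors in between.

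In this work we prove the equivalences of \cite{stylianou} by treating all errors on all axes at once. Given two arrays with a common subarray, we place the hyperplanes of that subarray at integer positions, the other hyperplanes of the first array at non-integer rational positions, and those of the second at irrational positions. The two arrays then agree wherever they overlap, so one larger array contains both. Conversely, if two arrays lead to the same channel output, the hyperplanes of the output that were inserted in neither of them span a common subarray. For any side lengths $n_i$ and error counts $t_i\le n_i$, these two observations give the insertion/deletion equivalence (Theorem~\ref{thm:id}) and the insdel equivalence (Theorem~\ref{thm:insdel}), which are Theorem~4 and Lemma~3 of \cite{stylianou}. They also show that, for $t\le\min_i n_i$, a code correcting any $t$ deletions corrects any $t$ insertions and deletions, however these are spread over the axes (Corollary~\ref{cor:total}). This last statement does not appear in \cite{stylianou}.

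Several ingredients have precedents. Our two lemmas are array versions of the two directions of \cite[Lemma~1]{cullina}, and the passage to mixed errors follows \cite[Lemma~2]{cullina}. Filling an undetermined entry with zero appears, for one row and one column, in the proof of \cite[Lemma~4]{bitar}. Merging two linear orders over a common suborder is the classical amalgamation of linear orders, see \cite{hodges}. Our contribution is to carry out this merge on all axes simultaneously, which makes the reductions above unnecessary. No cited result is used in the proofs.

\section{Notation and Preliminaries}

Let $\Sigma_q\triangleq\{0,\dots,q-1\}$ and $[k]\triangleq\{1,\dots,k\}$, and fix $d\ge1$. Bold lowercase letters denote vectors in $\mathbb{Z}_{\ge0}^d$. They are compared coordinatewise, and $|\vt|\triangleq t_1+\dots+t_d$.

A \emph{box} is a product $A=A_1\times\dots\times A_d$ of finite sets of real numbers, called \emph{labels}. An \emph{array} of \emph{size} $\vn$ is a map $\X\colon A\to\Sigma_q$ with $|A_i|=n_i$ for all $i$. Labels only record order, so we identify arrays that differ by a strictly increasing relabeling of each axis. The choice $A_i=[n_i]$ gives the usual description of an array. If some $n_i$ is zero, there is just one array of size $\vn$, and it has no entries. A \emph{subarray} of $\X$ is its restriction to a product of subsets of the $A_i$.

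The entries whose $i$-th coordinate is a given label form an \emph{$x_i$-hyperplane}. An \emph{$x_i$-deletion} removes one label from $A_i$, together with its hyperplane. An \emph{$x_i$-insertion} adds one label to $A_i$ and fills the new hyperplane arbitrarily. This is the error model of \cite{stylianou}. Real labels merely spare us from shifting indices after each error.

Let $\idball_{\va,\vb}(\X)$ be the set of arrays obtained from $\X$ by $a_i$ $x_i$-insertions and $b_i$ $x_i$-deletions for every $i\in[d]$, performed in any order. If $\X$ has size $\vn$, these arrays have size $\vn+\va-\vb$. The \emph{deletion}, \emph{insertion} and \emph{insdel balls} of $\X$ are
\begin{gather*}
\dball_{\vt}(\X)\triangleq\idball_{\vzero,\vt}(\X),\qquad
\iball_{\vt}(\X)\triangleq\idball_{\vt,\vzero}(\X),\\
\idball_{\vt}(\X)\triangleq\bigcup_{\va+\vb=\vt}\idball_{\va,\vb}(\X).
\end{gather*}
By definition, $\D\in\dball_{\vt}(\X)$ and $\X\in\iball_{\vt}(\D)$ both say that $\D$ is a subarray of $\X$ of size $\vn-\vt$.

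A \emph{code} $\cC$ is a set of arrays of one size $\vn$. The case $\vn=(n,\dots,n)$ is the one considered in \cite{stylianou}. The code is \emph{$\vt$-deletion-correcting} if the balls $\dball_{\vt}(\X)$ of distinct codewords are disjoint. The terms \emph{$\vt$-insertion-correcting} and \emph{$\vt$-insdel-correcting} refer in the same way to $\iball_{\vt}$ and $\idball_{\vt}$. For an integer $t$, we define \emph{$t^{(d)}$-deletion-}, \emph{$t^{(d)}$-insertion-} and \emph{$t^{(d)}$-insdel-correcting} codes by taking the union of the respective balls over all $\vt$ with $|\vt|=t$. We assume $\vt\le\vn$, and $t\le\min_i n_i$, so that all the deletions involved can be carried out.

\section{Insertion/Deletion Equivalence}

The goal of this section is the equivalence for an arbitrary error vector.

\begin{theorem}\label{thm:id}
Let $\vt\le\vn$. A code of arrays of size $\vn$ is $\vt$-deletion-correcting if and only if it is $\vt$-insertion-correcting.
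\end{theorem}

Each direction rests on one lemma. Lemma~\ref{lem:glue} turns a common subarray into a common superarray, as illustrated in Fig.~\ref{fig:glue}. Lemma~\ref{lem:trim} turns a common channel output into a common subarray.

\begin{lemma}\label{lem:glue}
If $\dball_{\vr}(\X)\cap\dball_{\vs}(\Y)\neq\emptyset$, then $\iball_{\vs}(\X)\cap\iball_{\vr}(\Y)\neq\emptyset$.
\end{lemma}

\begin{proof}
Let $\D\in\dball_{\vr}(\X)\cap\dball_{\vs}(\Y)$ have size $\vk$, and fix a copy of $\D$ in $\X$ and one in $\Y$. On each axis $i$, label the hyperplanes of both copies by $1,\dots,k_i$. Respecting the order, give the other $r_i$ hyperplanes of $\X$ non-integer rational labels, and the other $s_i$ hyperplanes of $\Y$ irrational labels. This is possible because both kinds of numbers are dense in $\mathbb{R}$. The resulting boxes $A$ of $\X$ and $B$ of $\Y$ satisfy $A_i\cap B_i=[k_i]$. Hence $A\cap B=[k_1]\times\dots\times[k_d]$, and there both $\X$ and $\Y$ equal $\D$. We may therefore define $\Z$ on the box $\prod_{i=1}^d(A_i\cup B_i)$ by
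\[
\Z(p)\triangleq
\begin{cases}
\X(p) & \text{if } p\in A,\\
\Y(p) & \text{if } p\in B,\\
0 & \text{otherwise.}
\end{cases}
\]
Both $\X$ and $\Y$ are subarrays of $\Z$, which on axis $i$ has $s_i$ more labels than $\X$ and $r_i$ more than $\Y$. Thus $\Z\in\iball_{\vs}(\X)\cap\iball_{\vr}(\Y)$.
\end{proof}

\begin{figure}[t]
\centering
\small
\begin{gather*}
\begin{array}{c|ccc}
\X & \frac12 & 1 & 2\\[1pt] \hline
\frac12 & 1 & 1 & 0\\
1 & 0 & \mathbf{1} & \mathbf{0}\\
2 & 1 & \mathbf{0} & \mathbf{1}
\end{array}
\qquad
\begin{array}{c|ccc}
\Y & 1 & \sqrt2 & 2\\[1pt] \hline
1 & \mathbf{1} & 1 & \mathbf{0}\\
\sqrt2 & 0 & 0 & 1\\
2 & \mathbf{0} & 1 & \mathbf{1}
\end{array}
\\[1ex]
\begin{array}{c|cccc}
\Z & \frac12 & 1 & \sqrt2 & 2\\[1pt] \hline
\frac12 & 1 & 1 & * & 0\\
1 & 0 & \mathbf{1} & 1 & \mathbf{0}\\
\sqrt2 & * & 0 & 0 & 1\\
2 & 1 & \mathbf{0} & 1 & \mathbf{1}
\end{array}
\end{gather*}
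\caption{The construction of Lemma~\ref{lem:glue} for $d=2$ and $\vr=\vs=(1,1)$. The common subarray $\D$ is in bold. The entries marked $*$ belong to neither $\X$ nor $\Y$ and are set to zero.}
\label{fig:glue}
\end{figure}

\begin{lemma}\label{lem:trim}
If $\Z\in\idball_{\va,\vb}(\X)\cap\idball_{\va',\vb'}(\Y)$ has size $\vm\ge\va+\va'$, then $\X$ and $\Y$ have a common subarray of size $\vm-\va-\va'$.
\end{lemma}

\begin{proof}
Fix error sequences that lead from $\X$ to $\Z$ and from $\Y$ to $\Z$. Mark every hyperplane of $\Z$ that was inserted in at least one of the two sequences. On axis $i$, at most $a_i+a_i'$ hyperplanes are marked, so we can choose $m_i-a_i-a_i'$ unmarked ones. Let $\D$ be the subarray of $\Z$ on the chosen labels. An insertion creates entries only inside the inserted hyperplane, so every entry of $\D$ has survived from $\X$. Errors change neither the surviving entries nor the order of the surviving hyperplanes. Hence $\D$ is a subarray of $\X$, and for the same reason of $\Y$.
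\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $\X$ and $\Y$ have size $\vn$. If $\dball_{\vt}(\X)$ meets $\dball_{\vt}(\Y)$, then $\iball_{\vt}(\X)$ meets $\iball_{\vt}(\Y)$ by Lemma~\ref{lem:glue}. Conversely, an array in $\iball_{\vt}(\X)\cap\iball_{\vt}(\Y)$ has size $\vn+\vt\ge2\vt$. Lemma~\ref{lem:trim} with $\va=\va'=\vt$ then gives a common subarray of size $\vn-\vt$, which lies in $\dball_{\vt}(\X)\cap\dball_{\vt}(\Y)$.
\end{proof}

For pure deletions or pure insertions, different error vectors produce outputs of different sizes. Applying Theorem~\ref{thm:id} to each $\vt$ with $|\vt|=t$ therefore recovers \cite[Corollary~1]{stylianou}.

\begin{corollary}\label{cor:id}
Let $t\le\min_i n_i$. A code of arrays of size $\vn$ is $t^{(d)}$-deletion-correcting if and only if it is $t^{(d)}$-insertion-correcting.
\end{corollary}

\section{Insdel Equivalence}

We now allow insertions and deletions to occur together. The same two lemmas suffice.

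\begin{theorem}\label{thm:insdel}
Let $\vt\le\vn$ and fix any decomposition $\vt=\va+\vb$. For arrays $\X$ and $\Y$ of size $\vn$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\dball_{\vt}(\X)\cap\dball_{\vt}(\Y)\neq\emptyset$;
\item[(ii)] $\idball_{\va,\vb}(\X)\cap\idball_{\va,\vb}(\Y)\neq\emptyset$;
\item[(iii)] $\idball_{\vt}(\X)\cap\idball_{\vt}(\Y)\neq\emptyset$.
\end{enumerate}
In particular, a code of arrays of size $\vn$ is $\vt$-deletion-correcting if and only if it is $\vt$-insdel-correcting.
\end{theorem}

\begin{proof}
\emph{(i)$\Rightarrow$(ii):} Let $\D\in\dball_{\vt}(\X)\cap\dball_{\vt}(\Y)$. On each axis $i$, perform only $b_i$ of the $t_i$ deletions that lead to $\D$. This gives $\X'\in\dball_{\vb}(\X)$ and $\Y'\in\dball_{\vb}(\Y)$ with $\D\in\dball_{\va}(\X')\cap\dball_{\va}(\Y')$. By Lemma~\ref{lem:glue}, some array lies in $\iball_{\va}(\X')\cap\iball_{\va}(\Y')$, and hence in $\idball_{\va,\vb}(\X)\cap\idball_{\va,\vb}(\Y)$.

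\emph{(ii)$\Rightarrow$(iii):} This holds because $\idball_{\va,\vb}$ is one of the sets whose union is $\idball_{\vt}$.

\emph{(iii)$\Rightarrow$(i):} Let $\Z\in\idball_{\vu,\vt-\vu}(\X)\cap\idball_{\vu',\vt-\vu'}(\Y)$. Its size is $\vn-\vt+2\vu=\vn-\vt+2\vu'$, so $\vu=\vu'$. Lemma~\ref{lem:trim} now gives a common subarray of size $\vn-\vt$.
\end{proof}

The output built in the first implication is reached by deleting first and inserting afterwards. Theorem~\ref{thm:insdel} thus also holds if the channel is required to act in this order, as in the proof of \cite[Lemma~3]{stylianou}.

Finally, suppose that only the total number of errors is known. Two codewords may then reach the same output through errors on different axes, a situation that Theorem~\ref{thm:insdel} does not address but Lemma~\ref{lem:trim} does.

\begin{corollary}\label{cor:total}
Let $t\le\min_i n_i$. A code of arrays of size $\vn$ is $t^{(d)}$-deletion-correcting if and only if it is $t^{(d)}$-insdel-correcting.
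\end{corollary}

\begin{proof}
The ``if'' part holds because deletions are a special case of insdels. For the ``only if'' part, let $\Z\in\idball_{\va,\vb}(\X)\cap\idball_{\va',\vb'}(\Y)$ for distinct codewords $\X,\Y$, where $|\va|+|\vb|=|\va'|+|\vb'|=t$. The size of $\Z$ is $\vm=\vn+\va-\vb=\vn+\va'-\vb'$. Summing coordinates gives $|\va|-|\vb|=|\va'|-|\vb'|$, and so $|\va|=|\va'|$. The vector $\vs\triangleq\va'+\vb$ therefore satisfies $|\vs|=t$, whence $\vs\le\vn$. Since $\vm-\va-\va'=\vn-\vs$, Lemma~\ref{lem:trim} shows that $\dball_{\vs}(\X)$ meets $\dball_{\vs}(\Y)$. Thus the code is not $t^{(d)}$-deletion-correcting.
\end{proof}

\end{document}
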